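# POLYHEDRAL APPROXIMATION OF CONVEX RISK MEASURES IN STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which multiperiod convex risk measures can be replaced, up to an arbitrarily small error, by a linear stochastic program whose coefficients do not depend on the probabilistic model. The horizon is finite and fixed, the value processes are bounded by a given constant, and the error is uniform over all filtered probability spaces, in particular over all scenario trees. Every convex risk measure that is version independent, i.e., unaffected by irrelevant information, admits such a program if conditional expectations are allowed in the constraints. It is a uniform limit of finite maxima of (extended) polyhedral risk measures if and only if it is information monotone. It is a uniform limit of single polyhedral risk measures if and only if it is, in addition, concave in the probability measure. Coherence can be preserved, and no continuity with respect to the probability measure is assumed. The proof rests on a finite basis theorem for scenario trees. We also show that the size of the program cannot be bounded independently of the risk measure.

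**Key words.** stochastic programming, polyhedral risk measure, information monotonicity, nested distribution, scenario tree, well-quasi-ordering

**AMS subject classifications.** 90C15, 91G70, 06A07

## 1. Introduction.

Most methods of stochastic programming are built for objectives that are expectations. Risk aversion destroys this form, and one would like to restore it by adding decision variables, as the minimization formula of [21] does for the Conditional-Value-at-Risk ($CVaR$). Eichhorn and Römisch [6] asked how a risk measure has to be designed for this to be possible. They proposed polyhedral risk measures, which are optimal values of linear stochastic programs with the value process on the right-hand side. They showed that these preserve dual decomposition schemes and several stability properties. The class was extended in [9] to allow several linking constraints per stage.

Polyhedrality is a sufficient condition, and it is a condition on a formula. A risk measure, however, is usually chosen for its economic properties. One would like to tell from these properties whether it is close to a polyhedral one or out of reach of the approach. This is the question answered here.

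We have in mind (mixed-integer) multistage stochastic programs

$$\min\{\rho(z(x)) : x\in\mathcal X\},\qquad z_t(x)=-\sum_{s=1}^t\langle b_s,x_s\rangle\quad(t=1,\dots,T),\tag{1.1}$$

where $\mathcal X$ is a set of nonanticipative decisions and the $b_s$ are random costs. On one fixed scenario tree, $\rho$ is a convex function of finitely many variables and can of course be approximated by a linear program. A polyhedral risk measure offers much more: one finite list of coefficients serves for every tree, whatever its size and its probabilities. We require the same of our approximations.

Necessary conditions are known. Polyhedral risk measures are information monotone [20], and this property conflicts with time consistency except in special cases [13]. In the other direction, Kusuoka's theorem [15] represents one-period law invariant coherent risk measures as suprema of mixtures of $CVaR$. On a fixed finite probability space, finite representations of this kind are dense [17]. A nested Kusuoka representation for time consistent risk measures was obtained in [4], and the Fatou property assumed there is automatic in the convex case [1]. In decision theory, a preference for early information has long been explained by hidden actions [14, 7]. None of these results provides a finite program that is accurate on all trees.

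Our main result, Theorem 2.5, concerns version independent convex risk measures on a fixed finite horizon. It distinguishes three levels of approximation, each uniform on bounded sets of value processes.

- Every such risk measure is approximated by a linear stochastic program with conditional expectations in its constraints.
- The information monotone ones are exactly the limits of finite maxima of polyhedral risk measures. This is a finite, multiperiod counterpart of Kusuoka's theorem.
- Those that are also concave in the probability measure are exactly the limits of polyhedral risk measures.

In particular, every version independent convex risk measure has approximate linear programming formulations whose size is linear in the number of nodes of the tree. The theorem is qualitative, and the constant in this linear bound depends on the risk measure.

The main difficulty is that risk measures may react strongly to arbitrarily rare events, as the worst case does, so the usual compactness arguments do not apply. We prove instead that scenario trees have a finite basis property if each transition probability may be changed by a factor close to one. The argument adapts Nash-Williams' technique of better-quasi-orderings [16], which was brought into stochastic programming, for a different purpose, by Aschenbrenner and Hemmecke [3]. The finitely many basis trees then serve as benchmarks in a linear program. For one period, programs built from given benchmarks appear in [5]. Our conditional constraints are those of the nested distance [19].

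Section 2 contains the definitions and the main theorem. The finite basis is constructed in section 3 and the linear programs in section 4. Section 5 shows that the three levels differ and that there is no universal size bound. In section 6 we return to (1.1).

## 2. Polyhedral risk measures and information.

Throughout, $T\ge2$ is fixed. A *position* $Z=(\Omega,(\mathcal F_t)_{t=1}^T,\mathbb P,z)$ consists of a probability space $(\Omega,\mathcal F_T,\mathbb P)$, a filtration with $\mathcal F_1=\{\emptyset,\Omega\}$, and a bounded adapted real process $z=(z_1,\dots,z_T)$. Larger values are preferred. We put $\|z\|=\max_t\|z_t\|_\infty$, identify numbers with constant processes, and write $\rho(z)$ for $\rho(Z)$ if the filtered space is clear.

A *reduction* from $Z$ to $Z'$ is a map $\varphi:\Omega\to\Omega'$ that is $\mathcal F_t$-$\mathcal F'_t$-measurable for every $t$ and satisfies $\mathbb P\circ\varphi^{-1}=\mathbb P'$ and $z=z'\circ\varphi$ a.s. Thus $Z$ has the same values as $Z'$ and at least as much information. The reduction is *lossless* if the additional information is irrelevant, i.e., if

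$$\mathbb P(\varphi^{-1}(A)\mid\mathcal F_t)=\mathbb P'(A\mid\mathcal F'_t)\circ\varphi\qquad(A\in\mathcal F'_{t+1},\ t<T).$$

DEFINITION 2.1. *A real-valued function $\rho$ of positions is a* (version independent) convex risk measure *if it has the following properties, the first three for processes on a common filtered space:*

(i) *$z\le\tilde z$ a.s. implies $\rho(z)\ge\rho(\tilde z)$;*

(ii) *$\rho(z+r)=\rho(z)-r$ for $r\in\mathbb R$;*

(iii) *$\rho$ is convex in $z$;*

(iv) *$\rho(Z)=\rho(Z')$ whenever there is a lossless reduction from $Z$ to $Z'$.*

*It is* coherent *if it is also positively homogeneous in $z$.*

Conditions (i)–(iii) are those of [2, 6]. They imply $|\rho(z)-\rho(\tilde z)|\le\|z-\tilde z\|$. Condition (iv) holds for every functional that depends only on the nested distribution [18], also called the adapted law [4]. Examples are functionals of the law of $z$ and compositions of conditional $CVaR$s. By (iv), $\rho(0)$ is the same on all spaces.

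DEFINITION 2.2. *We call $\rho$* information monotone *if $\rho(Z)\le\rho(Z')$ whenever there is a reduction from $Z$ to $Z'$. We call it* mixture concave *if it is concave in $\mathbb P$ for fixed $\Omega$, $(\mathcal F_t)$, and $z$.*

Given (iv), information monotonicity has its usual meaning [20]: enlarging the filtration does not increase the risk.

DEFINITION 2.3. *A convex risk measure $\pi$ is* conditionally polyhedral *if there are matrices $W_{t,s},U_t$ and vectors $c_t,h_t,d_t$ such that, for every position,*

$$\pi(Z)=\inf\left\{\mathbb E\sum_{t=1}^T\langle c_t,y_t\rangle\ \middle|\ \begin{array}{l}y_t\in L_\infty(\Omega,\mathcal F_t,\mathbb P;\mathbb R^{k_t}),\\ \sum_{s=1}^tW_{t,s}y_s+U_t\,\mathbb E[y_{t+1}|\mathcal F_t]\le h_t+z_td_t\ \text{ a.s.}\\ (t=1,\dots,T)\end{array}\right\},\tag{2.1}$$

*where the term with $U_T$ is absent. It is* polyhedral *if one can take all $U_t=0$. The* size *of* (2.1) *is the largest number of rows or columns of its matrices.*

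Thus "polyhedral" is meant in the extended sense of [9]. Some extension of the original definition is unavoidable. For one period, the dual formula [6, (2.3)] shows that the original form with complete recourse yields, among convex risk measures, only combinations of the expectation and one $CVaR$, up to a constant.

PROPOSITION 2.4. *The optimal value of* (2.1) *satisfies* (iv). *Polyhedral risk measures are information monotone and mixture concave.*

*Proof.* Let $\varphi$ be a reduction from $Z$ to $Z'$ and let $y'$ be feasible for $Z'$. If $\varphi$ is lossless or all $U_t$ vanish, then $y'\circ\varphi$ is feasible for $Z$ and has the same cost. Hence $\pi(Z)\le\pi(Z')$.

Now let $\varphi$ be lossless and put $\mathcal G_t=\varphi^{-1}(\mathcal F_t')$. By iteration, $\mathbb E[g|\mathcal F_s]=\mathbb E[g|\mathcal G_s]$ for bounded $\mathcal G_T$-measurable $g$. Therefore $\mathbb E[y_s|\mathcal G_t]=\mathbb E[y_s|\mathcal G_s]$ for bounded $\mathcal F_s$-measurable $y_s$ and $s\le t$. Given a feasible $y$ for $Z$, define $y'$ by $y'_t\circ\varphi=\mathbb E[y_t|\mathcal G_t]$. Conditioning the $t$th constraint on $\mathcal G_t$ shows that $y'$ is feasible for $Z'$, with the same cost.

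Finally, let all $U_t=0$. A process that is feasible under a proper mixture of two measures is feasible under both, and its cost is affine in the measure. This gives concavity. □

For $M,\varepsilon>0$ we call $\pi$ an *$(M,\varepsilon)$-approximation* of $\rho$ if $\rho(Z)\le\pi(Z)$ for all positions and

$$\pi(Z)\le\rho(Z)+\varepsilon\quad\text{for all positions with }\|z\|\le M.$$

THEOREM 2.5. *Let $\rho$ be a version independent convex risk measure.*

(a) *For all $M,\varepsilon>0$, $\rho$ has a conditionally polyhedral $(M,\varepsilon)$-approximation.*

(b) *$\rho$ is information monotone if and only if, for all $M,\varepsilon>0$, it has an $(M,\varepsilon)$-approximation that is the maximum of finitely many polyhedral risk measures.*

(c) *$\rho$ is information monotone and mixture concave if and only if, for all $M,\varepsilon>0$, it has a polyhedral $(M,\varepsilon)$-approximation.*

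*If $\rho$ is coherent, all these risk measures can be chosen coherent. With $M=1$ one then has $\rho(Z)\le\pi(Z)\le\rho(Z)+\varepsilon\|z\|$ for all positions.*

The "if" parts follow from Proposition 2.4, since both properties pass to pointwise limits and information monotonicity passes to maxima. The proposition also shows that (iv) is necessary in (a). The remaining assertions are proved in section 4.

One consequence is that nonlinear, integer, or infinite-dimensional auxiliary variables do not enlarge the closure of the polyhedral class.

COROLLARY 2.6. *Let $\rho$ be a version independent convex risk measure of the form $\rho(Z)=\inf_y\mathbb E f(y,z)$. Here $f$ is a fixed measurable function with values in $(-\infty,+\infty]$, and $y$ runs over the adapted processes with values in fixed measurable spaces for which $f(y,z)$ is integrable. Then $\rho$ has polyhedral $(M,\varepsilon)$-approximations for all $M,\varepsilon>0$.*

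*Proof.* The first and last paragraphs of the proof of Proposition 2.4 show that $\rho$ is information monotone and mixture concave. Apply Theorem 2.5(c). □

## 3. A finite basis of scenario trees.

In this section $\rho$ is an arbitrary convex risk measure in the sense of Definition 2.1.

### 3.1. Randomization.

Given a filtered space, let $\hat\Omega=\Omega\times[0,1)^{T-1}$ carry the product of $\mathbb P$ and Lebesgue measure. Denote the new coordinates by $u_2,\dots,u_T$ and put $\hat{\mathcal F}_t=\mathcal F_t\otimes\sigma(u_2,\dots,u_t)$. The projection onto $\Omega$ is lossless. To *draw* from a finite law at stage $t$ means to divide $[0,1)$ into intervals of the corresponding lengths and to select the one containing $u_t$. On null sets where a prescribed law is undefined, an arbitrary admissible outcome is selected.

We need a Jensen inequality of the kind used in [12, 1].

LEMMA 3.1. *Let $\hat z$ be a bounded adapted process on $\hat\Omega$. Suppose there is $N$ such that, for every $\omega$, the cube splits into at most $N$ boxes on each of which $\hat z(\omega,\cdot)$ is constant. Then $\bar z=\int\hat z\,du$ satisfies $\rho(\bar z)\le\rho(\hat z)$.*

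*Proof.* For $k\in\mathbb N$ and $i\in\{0,\dots,k-1\}^{T-1}$, the shift $u\mapsto u+i/k$ modulo $1$ is an automorphism of the filtered space. By (iv), all processes $\hat z(\omega,u+i/k)$ have risk $\rho(\hat z)$. By convexity, their average has risk at most $\rho(\hat z)$. The fraction of the points $u+i/k$ lying in a given box differs from its volume by at most $(T-1)/k$. Hence the averages converge uniformly to $\bar z$ as $k\to\infty$. □

Let $\|z\|\le M$ and $\gamma_2,\dots,\gamma_T\in(0,1]$. Adjoin to $Z$ independent bits $e_t$ with $\mathbb P(e_t=1)=\gamma_t$, where $e_t$ is revealed at stage $t$. The *killed position* $Z^\dagger$ has value $z_t$ if $e_2=\dots=e_t=1$ and value $M$ otherwise. Realizing the bits as $e_t=1_{\{u_t<\gamma_t\}}$ and applying Lemma 3.1, (i), and (ii), we obtain

$$\rho(Z)\le\rho(Z^\dagger)+2M(1-\gamma_2\cdots\gamma_T).\tag{3.1}$$

### 3.2. Comparison of trees.

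Fix a finite set $G\subset[-M,M]$. Put $Q_T=G$ and $\zeta(v)=v$ for $v\in Q_T$. For $t<T$, let $Q_t$ be the set of pairs $v=(\zeta(v),p_v)$, where $\zeta(v)\in G$ and $p_v$ is a law on $Q_{t+1}$ with finite support and rational weights. All $Q_t$ are countable.

Each $v\in Q_1$ defines a finite scenario tree $Z_v$. Its nodes at stage $t$ are the sequences $n=(v_1,\dots,v_t)$ with $v_1=v$ and $p_{v_s}(v_{s+1})>0$ for $s<t$. Such a node has value $\zeta(n)=\zeta(v_t)$ and transition law $p_{v_t}$.

For $\kappa\ge1$ we define a relation on $Q_t$ by backward induction. We write $a\preceq_\kappa v$, and say that $a$ *covers* $v$, if $\zeta(a)=\zeta(v)$ and, in case $t<T$,

$$p_v(B)\le\kappa\,p_a(N_\kappa(B))\quad\text{for all }B\subseteq Q_{t+1}.\tag{3.2}$$

Here $N_\kappa(B)$ is the set of all $w'\in Q_{t+1}$ with $w'\preceq_\kappa w$ for some $w\in B$. This is a multiplicative relaxation of probabilistic simulation [11].

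Backward induction shows that the relation is reflexive and that

$$a\preceq_\kappa v\ \text{ and }\ v\preceq_{\kappa'}w\quad\Longrightarrow\quad a\preceq_{\kappa\kappa'}w.\tag{3.3}$$

By the max-flow min-cut theorem, (3.2) yields laws $\Gamma(w,\cdot)$ concentrated on $N_\kappa(\{w\})$, one for each $w\in\operatorname{supp}p_v$, such that

$$\sum_wp_v(w)\,\Gamma(w,\cdot)\le\kappa\,p_a.\tag{3.4}$$

THEOREM 3.2. *Let $\kappa>1$. Every set $S\subseteq Q_t$ has a finite subset $S_0$ such that each $v\in S$ satisfies $a\preceq_\kappa v$ for some $a\in S_0$.*

*Proof.* For infinite $I\subseteq\mathbb N$ let $[I]^k$ be the set of strictly increasing $k$-tuples from $I$. For a tuple $s$, let $s^-$ and $s^+$ arise by deleting its last and its first entry, respectively. Ramsey's theorem states that every finite coloring of $[I]^k$ is constant on $[I']^k$ for some infinite $I'\subseteq I$. We prove the following by backward induction on $t$.

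*Claim. For all $k\ge1$, all infinite $I$, and all $f:[I]^k\to Q_t$, there is $s\in[I]^{k+1}$ with $f(s^-)\preceq_\kappa f(s^+)$.*

The case $k=1$ gives the theorem. Indeed, if $S_0$ did not exist, we could choose $v_1,v_2,\dots$ in $S$ successively so that no $v_i$ covers a later $v_j$.

Suppose that $f$ violates the claim. By Ramsey's theorem we may assume that $\zeta\circ f$ is constant. For $t=T$ this is already a contradiction. For $t<T$, each $s\in[I]^{k+1}$ has a set $B_s\subseteq Q_{t+1}$ with

$$\beta(s):=p_{f(s^+)}(B_s)>\kappa\,p_{f(s^-)}(N_\kappa(B_s)).$$

In particular, $0<\beta(s)\le1$. Color $r\in[I]^{k+2}$ according to whether

$$B_{r^-}\subseteq N_\kappa(B_{r^+}).\tag{3.5}$$

After shrinking $I$, either (3.5) holds for all $r$ or it holds for none.

In the first case, since $(r^+)^-=(r^-)^+$,

$$\beta(r^+)>\kappa\,p_{f((r^+)^-)}(N_\kappa(B_{r^+}))\ge\kappa\,p_{f((r^-)^+)}(B_{r^-})=\kappa\,\beta(r^-).$$

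So $\beta$ grows geometrically along the tuples of consecutive elements of $I$. This contradicts $\beta\le1$.

In the second case choose $g(r)\in B_{r^-}\setminus N_\kappa(B_{r^+})$ for each $r$. For $q\in[I]^{k+3}$ put $s=(q^+)^-=(q^-)^+$. Then $g(q^+)\in B_s$ and $g(q^-)\notin N_\kappa(B_s)$, so $g(q^-)$ does not cover $g(q^+)$. Thus $g:[I]^{k+2}\to Q_{t+1}$ contradicts the induction hypothesis. □

The next lemma compares a position on an arbitrary filtered space with a finite tree, from both sides.

LEMMA 3.3. *Let $\kappa>1$ and let $z$ take values in $G$. There are $\mathcal F_t$-measurable $Q_t$-valued variables $\tau_t$ $(t\ge1)$ and $\sigma_t$ $(t\ge2)$ such that, a.s., $\zeta(\tau_t)=z_t$, $\sigma_t\preceq_\kappa\tau_t$, and*

$$\kappa^{-1}\,\mathbb P(\sigma_{t+1}=w\mid\mathcal F_t)\le p_{\tau_t}(w)\le\kappa\,\mathbb P(\tau_{t+1}=w\mid\mathcal F_t)\qquad(w\in Q_{t+1},\ t<T).\tag{3.6}$$

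*Proof.* Put $\tau_T=z_T$ and suppose that $\tau_{t+1}$ is defined. Enumerate $Q_{t+1}$. For a finitely supported law $p$ on $Q_{t+1}$, let $\psi_p(w)=w$ if $p(w)>0$. Otherwise let $\psi_p(w)$ be the first element of $\operatorname{supp}p$ that covers $w$, if there is one. Call $p$ *suitable* for a law $m$ on $Q_{t+1}$ if $\psi_p$ is defined on $\operatorname{supp}m$ and

$$p\le\kappa m,\qquad m\circ\psi_p^{-1}\le\kappa p.\tag{3.7}$$

Every $m$ has a suitable rational $p$. To see this, let $F_k$ consist of the first $k$ elements of $\operatorname{supp}m$, or of all elements if there are fewer. By Theorem 3.2 there is $k_0$ such that every element of $\operatorname{supp}m$ is covered by an element of $F_{k_0}$. Choose $k\ge k_0$ with

$$m(F_k)>\kappa^{-1},\qquad1-m(F_k)<(\kappa-1)\min_{w\in F_{k_0}}m(w).$$

If $\operatorname{supp}p=F_k$, then $\psi_p$ fixes $F_k$ and sends the rest of $\operatorname{supp}m$ into $F_{k_0}$. Hence $p=m(\cdot\,|F_k)$ satisfies both inequalities (3.7) strictly on $F_k$. So does a nearby rational law with the same support.

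Now let $m$ be the conditional law of $\tau_{t+1}$ given $\mathcal F_t$, and let $p$ be the first suitable rational law in a fixed enumeration. Suitability amounts to countably many measurable conditions on the weights of $m$, so $p$ is $\mathcal F_t$-measurable. Put $\tau_t=(z_t,p)$ and $\sigma_{t+1}=\psi_p(\tau_{t+1})$. Then (3.7) becomes (3.6). □

### 3.3. Flows.

Consider a finite scenario tree with node values $\zeta(n)$ and transition probabilities $p(n'|n)$, and an arbitrary filtered probability space. A *flow* in the tree is a family of bounded random variables $y_n\ge0$ on that space such that $y_n$ is $\mathcal F_t$-measurable for nodes $n$ of stage $t$ and

$$y_n=\sum_{n'\text{ child of }n}y_{n'}\quad\text{a.s.}\qquad(n\text{ not a leaf}).$$

Its *mass* is the constant assigned to the root. Its *value process* is given by

$$V_t(y)=\sum_{n\text{ of stage }t}\zeta(n)\,y_n.$$

The flow is *exact* if $\mathbb E[y_{n'}|\mathcal F_t]=p(n'|n)\,y_n$ for all nodes $n$ of stage $t<T$ and their children $n'$. For an exact flow of mass one, $\mathbb Ey_n$ is the probability of the node $n$.

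PROPOSITION 3.4. *For all $M,\delta>0$ there are finite scenario trees $Z_1,\dots,Z_J$, with values in $[-M,M]$ and positive scenario probabilities, that have the following property. For every position $Z$ with $\|z\|\le M$ there are an index $j$ and an exact flow $y$ of mass one in $Z_j$, defined on the space of $Z$, such that*

$$\rho(Z_j)\le\rho(Z)+\delta,\qquad V(y)\le z+\delta\ \text{ a.s.}$$

*Proof.* Choose $G\ni-M$ so fine that rounding down to $G$ changes each number in $[-M,M]$ by at most $\delta/3$. Choose $\kappa>1$ with $2M(1-\kappa^{-T^2})\le\delta/3$. Since $|\rho(Z_v)-\rho(0)|\le M$, we can split $Q_1$ into finitely many sets on each of which $\rho(Z_v)$ varies by at most $\delta/3$. Apply Theorem 3.2 to each set, and let $Z_1,\dots,Z_J$ be the trees of all elements obtained.

Given $Z$, let $z^G$ be $z$ rounded down, and apply Lemma 3.3 to $z^G$. The variable $\tau_1$ is a constant $v$. One of the selected elements $a$ satisfies $a\preceq_\kappa v$ and $\rho(Z_a)\le\rho(Z_v)+\delta/3$. We show that $Z_j=Z_a$ has the required properties.

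*Step 1: the risk of $Z_v$.* Write $m_t$ for the conditional law of $\tau_{t+1}$ given $\mathcal F_t$. On $\hat\Omega$ we draw a path $v_1=v,v_2,\dots,v_T$ in $Z_v$ and bits $e_t$, in such a way that $v_t=\tau_t$ as long as all bits equal one.

Suppose $e_2=\dots=e_t=1$. With probability

$$\frac{p_{\tau_t}(\tau_{t+1})}{\kappa\,m_t(\tau_{t+1})},$$

which is at most one by (3.6), put $(v_{t+1},e_{t+1})=(\tau_{t+1},1)$. Otherwise put $e_{t+1}=0$ and draw $v_{t+1}$ from $p_{v_t}$. After a zero has occurred, draw $v_{t+1}$ from $p_{v_t}$ and, independently, put $e_{t+1}=1$ with probability $1/\kappa$.

In both situations, given $\hat{\mathcal F}_t$, the pair $(v_{t+1},e_{t+1})$ equals $(w,1)$ with probability $p_{v_t}(w)/\kappa$ and $(w,0)$ with probability $(1-1/\kappa)p_{v_t}(w)$. Hence the path and the bits define a lossless reduction onto the killed position $Z_v^\dagger$ with $\gamma_t=1/\kappa$. The value process of $Z_v^\dagger$, pulled back to $\hat\Omega$, is at least $z^G$. By (3.1),

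$$\rho(Z_v)\le\rho(Z_v^\dagger)+\delta/3\le\rho(z^G)+\delta/3\le\rho(Z)+2\delta/3.$$

Thus $\rho(Z_a)\le\rho(Z)+\delta$.

*Step 2: the flow.* Put $\gamma=\kappa^{-T}$. On $\hat\Omega$ we now draw a path $a_1=a,a_2,\dots,a_T$ in $Z_a$. It starts *on track*, and while on track it will satisfy $a_t\preceq_{\kappa^t}\tau_t$.

If the path is on track at stage $t<T$, take $\Gamma$ from (3.4) for the pair $(a_t,\tau_t)$ and the factor $\kappa^t$, with one fixed choice for each pair. By (3.6), $\sigma_{t+1}\in\operatorname{supp}p_{\tau_t}$ a.s. and

$$\mu_t:=\sum_w\mathbb P(\sigma_{t+1}=w\mid\mathcal F_t)\,\Gamma(w,\cdot)\le\kappa^{t+1}p_{a_t}\le\gamma^{-1}p_{a_t}.$$

With probability $\gamma$, stay on track and draw $a_{t+1}$ from $\Gamma(\sigma_{t+1},\cdot)$. Then $a_{t+1}\preceq_{\kappa^{t+1}}\tau_{t+1}$ by (3.3). Otherwise leave the track for good and draw $a_{t+1}$ from the law $(p_{a_t}-\gamma\mu_t)/(1-\gamma)$. If the path is already off track, draw $a_{t+1}$ from $p_{a_t}$.

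In all cases the conditional law of $a_{t+1}$ given $\hat{\mathcal F}_t$ is $p_{a_t}$. Let $y_n(\omega)$ be the Lebesgue measure of the set of $u$ for which the path visits $n$. Then $y$ is an exact flow of mass one. For almost every $\omega$, the path is on track at stage $t$ with probability $\gamma^{t-1}$, and in that case $\zeta(a_t)=z_t^G$. Hence

$$V_t(y)\le z_t^G+2M(1-\gamma^{t-1})\le z_t+\delta.\qquad\square$$

## 4. The approximating programs.

Fix $M,\varepsilon>0$, put $\delta=\varepsilon/3$, and take the trees of Proposition 3.4. Let $L_j$ be the set of leaves of $Z_j$, and regard these sets as disjoint. We write $p_n>0$ for the probability of the leaf $n$. For a law $q$ on $L_j$, let $Z_j^q$ be the tree $Z_j$ with its scenario probabilities replaced by $q$.

LEMMA 4.1. *Let $y$ be a flow of mass one in $Z_j$ and let $q=(\mathbb Ey_n)_{n\in L_j}$. If $y$ is exact, then $\rho(V(y))\le\rho(Z_j)$. If $\rho$ is information monotone, then $\rho(V(y))\le\rho(Z_j^q)$, whether or not $y$ is exact.*

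*Proof.* On $\hat\Omega$ draw a path that moves from $n$ to its child $n'$ with probability $y_{n'}/y_n$. Let $\hat z_t$ be the value of the node visited at stage $t$. For almost every $\omega$, the node $n$ is visited with probability $y_n(\omega)$. Each leaf corresponds to a box in the cube, so Lemma 3.1 gives $\rho(V(y))\le\rho(\hat z)$.

The path defines a reduction from $\hat z$ to $Z_j^q$, which proves the second assertion. If $y$ is exact, the conditional probability of a move from $n$ to $n'$ given $\hat{\mathcal F}_t$ is $\mathbb E[y_{n'}|\mathcal F_t]/y_n=p(n'|n)$. Then $Z_j^q=Z_j$ and the reduction is lossless. □

LEMMA 4.2. *If $\rho$ is information monotone, then every law $q$ on $L_j$ satisfies*

$$\rho(Z_j^q)\le\rho(Z_j)+2M(K-1),\qquad K=\max_{n\in L_j}q_n/p_n.$$

*Proof.* We may assume $K>1$ and write $p=K^{-1}q+(1-K^{-1})q'$ with a law $q'$. For a law $\nu$ on $L_j$ consider the following position. A bit $e$ with $\mathbb P(e=1)=1/K$ is revealed at stage $2$, and the scenario of $Z_j$ follows $q$ if $e=1$ and $\nu$ if $e=0$.

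For $\nu=q'$, forgetting the bit is a reduction to $Z_j$, so the risk is at most $\rho(Z_j)$. This remains true after the values on $\{e=0\}$ are raised to $M$ at all stages $t\ge2$. After that change the risk does not depend on $\nu$, because collapsing $\{e=0\}$ to one scenario is lossless.

For $\nu=q$ the changed position is the killed version of $Z_j^q$ with $\gamma_2=1/K$ and all other $\gamma_t=1$. Now use (3.1) and $1-1/K\le K-1$. □

*Proof of Theorem* 2.5. For a vector $\ell$ of prices on the leaves, consider

$$\pi_\ell(Z)=\inf\left\{r+\sum_{j=1}^J\sum_{n\in L_j}\ell_n\,\mathbb Ey_n^j\ \middle|\ \begin{array}{l}r\in\mathbb R,\quad y^j\text{ a flow in }Z_j\text{ of mass }\theta_j,\\ \sum_j\theta_j=1,\\ \sum_jV(y^j)\le z+r\ \text{ a.s.}\end{array}\right\}.\tag{4.1}$$

This has the form (2.1) with all $U_t=0$. If the flows are required to be exact, it still has the form (2.1), and we denote its value by $\pi_\ell^{\rm ex}$. If $\rho$ is coherent, we delete the constraint $\sum_j\theta_j=1$ in both programs.

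Both programs are feasible for every position: take a deterministic exact flow and a large $r$. Their values satisfy (i)–(iii) by construction and (iv) by Proposition 2.4. By (i), (ii), and (iv), each value is either identically $-\infty$ or real on all positions. In the latter case it is a convex risk measure, and it is coherent if the normalization has been deleted.

Two estimates are common to all three parts. First, suppose that

$$\sum_{n\in L_j}p_n\ell_n\le\rho(Z_j)+\delta\qquad(j=1,\dots,J).\tag{4.2}$$

For $\|z\|\le M$, insert $r=\delta$ and the flow of Proposition 3.4, with all other flows zero. This gives

$$\pi_\ell(Z)\le\pi_\ell^{\rm ex}(Z)\le\rho(Z)+3\delta=\rho(Z)+\varepsilon.\tag{4.3}$$

Second, for any position and any feasible point of (4.1), properties (i)–(iii) give

$$\rho(Z)\le r+\sum_{j:\,\theta_j>0}\theta_j\,\rho\big(V(y^j/\theta_j)\big).\tag{4.4}$$

In the coherent case this follows from sublinearity, without the normalization.

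*Part* (a). Put $\ell_n=\rho(Z_j)$ for $n\in L_j$. Then (4.2) holds. For exact flows, Lemma 4.1 bounds the right-hand side of (4.4) by the objective. Hence $\rho\le\pi_\ell^{\rm ex}$, and $\pi_\ell^{\rm ex}$ is the desired approximation.

*Part* (c). The function $q\mapsto\rho(Z_j^q)$ is finite and concave on the simplex, and $(p_n)_{n\in L_j}$ is a relative interior point. So there are prices with

$$\rho(Z_j^q)\le\sum_{n\in L_j}q_n\ell_n\quad\text{for all laws }q\text{ on }L_j,\tag{4.5}$$

with equality at $q=p$. Again (4.2) holds. By Lemma 4.1 and (4.5), the right-hand side of (4.4) is at most the objective. Hence $\rho\le\pi_\ell$, and $\pi_\ell$ is the desired approximation.

*Part* (b). Let $\Lambda$ be the polytope of all $\ell$ such that, for each $j$,

$$\ell_n\ge\rho(Z_j)-2M\quad(n\in L_j),\qquad\sum_{n\in L_j}p_n\ell_n=\rho(Z_j).$$

For a law $q$ on $L_j$ we have

$$\max_{\ell\in\Lambda}\sum_{n\in L_j}q_n\ell_n=\rho(Z_j)+2M\Big(\max_{n\in L_j}\frac{q_n}{p_n}-1\Big),$$

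and $\Lambda$ is a product over $j$. By (4.4) and Lemmas 4.1 and 4.2, at every feasible point of (4.1) the maximum of the objective over $\ell\in\Lambda$ is at least $\rho(Z)$.

The objective is affine in $\ell$ and in the vector $(r,(\mathbb Ey_n^j))$, which ranges over a nonempty convex subset of a Euclidean space. Since $\Lambda$ is compact and convex, the minimax theorem [22] permits exchanging infimum and supremum. Thus

$$\rho(Z)\le\sup_{\ell\in\Lambda}\pi_\ell(Z)\quad\text{for all positions }Z.$$

Round all coordinates of all $\ell\in\Lambda$ up to multiples of $\delta$. This yields a finite set $\Lambda'$ whose elements satisfy (4.2). Flows are nonnegative, so rounding does not decrease $\pi_\ell$. Together with (4.3), this shows that $\max_{\ell\in\Lambda'}\pi_\ell$ is an $(M,\varepsilon)$-approximation. Terms that are identically $-\infty$ can be omitted, and the others are polyhedral risk measures.

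The last inequality of the theorem follows by scaling. □

*Remark* 4.3. The lower estimate in part (a) uses only the numbers $\rho(Z_j)$. Hence every convex risk measure $\rho'$ with $\rho'(Z_j)\le\rho(Z_j)$ for $j=1,\dots,J$ satisfies $\rho'\le\rho+\varepsilon$ on all positions with $\|z\|\le M$. Finitely many test positions thus certify an inequality on all filtered spaces.

*Remark* 4.4. Complete recourse, which is assumed in the duality theory of [6], can be arranged if $|\rho(z)-\rho(\tilde z)|\le C\sum_t\mathbb E|z_t-\tilde z_t|$ for a constant $C$. Replace $z+r$ in (4.1) by $z+r+s$, where $s\ge0$ is adapted and has cost $C\sum_t\mathbb Es_t$. Then (4.3) persists, and so does (4.4) with this cost added. The resulting approximation $\pi$ has the same Lipschitz property as $\rho$, so both extend to integrable processes. Truncation at $\pm M$ gives, for $p>1$,

$$0\le\pi(Z)-\rho(Z)\le\varepsilon+2CM^{1-p}\sum_t\mathbb E|z_t|^p.$$

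In this case the approximation can therefore be made uniform on any ball of $L_p$.

## 5. Examples and limitations.

We first show that the three levels of Theorem 2.5 are different.

*Example* 5.1. A convex risk measure that depends only on the law of $z$ is information monotone, so part (b) applies to it. This includes the mean-semideviation

$$\rho(Z)=-\mathbb Ez_T+\beta\,\mathbb E(z_T-\mathbb Ez_T)^-\qquad(0<\beta\le1),$$

which is observed in [6, Example 2.12] not to be polyhedral in the original sense. Let $z_T$ equal $1$ with probability $1/4$ and $0$ otherwise. This law and its reflection both have semideviation $3/16$, whereas their even mixture has semideviation $1/8$. Hence concavity fails by $\beta/16$. Every polyhedral risk measure therefore differs from $\rho$ by at least $\beta/32$ on some position with $\|z\|\le1$.

Next we consider the nested $CVaR$ with levels $\alpha_2,\dots,\alpha_T\in(0,1)$. Put $A_1=1$ and $A_t=\alpha_2\cdots\alpha_t$. With $\lambda$ running over martingales with $\lambda_1=1$, define

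$$\rho_{\rm nest}(Z)=\sup\{-\mathbb E[\lambda_Tz_T]:0\le\lambda_t\le\lambda_{t-1}/\alpha_t\ (t\ge2)\},$$

$$\bar\rho(Z)=\sup\{-\mathbb E[\lambda_Tz_T]:0\le\lambda_t\le1/A_t\ (t\ge2)\}.$$

The second functional is the polyhedral risk measure $\rho_4$ of [6, Example 3.14], with $\mu_t=1/((T-1)A_t)$, applied to $(0,\dots,0,(T-1)z_T)$. Its primal form is

$$\bar\rho(Z)=\inf\Big\{y_1+\sum_{t=2}^TA_t^{-1}\,\mathbb E[y_t-y_{t-1}]\ :\ y\text{ adapted},\ y_1\le\dots\le y_T,\ y_T\ge-z_T\Big\},$$

and truncation from above shows that bounded $y$ suffice. Nested and static risk measures are compared in [23, 10]. The following comparison keeps the filtration and identifies the role of $\rho_4$.

PROPOSITION 5.2. *The functional $\bar\rho$ is the smallest information monotone convex risk measure above $\rho_{\rm nest}$. Moreover,*

$$\min_\pi\ \sup_{\|z\|\le1}|\pi(Z)-\rho_{\rm nest}(Z)|=1-A_{T-1},$$

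*whether $\pi$ runs over the information monotone or over the polyhedral risk measures.*

*Proof.* Clearly $\rho_{\rm nest}\le\bar\rho$. Let $\lambda$ be feasible for $\bar\rho(Z)$ and put $S_t=A_t\lambda_t\in[0,1]$, so that $\mathbb E[S_{t+1}|\mathcal F_t]=\alpha_{t+1}S_t$. Define $H_T=S_T$ and

$$H_t=H_{t+1}+\frac{(1-\alpha_{t+1})S_t}{1-\alpha_{t+1}S_t}\,(1-H_{t+1}).$$

Then $1=H_1\ge\dots\ge H_T\ge0$, and $\mathbb E[H_t|\mathcal F_t]=S_t$ by backward induction.

On $\Omega\times[0,1)$, with the product measure, put $E_t=\{u<H_t\}$ and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $E_2,\dots,E_t$. This defines a position $Z'$ that reduces to $Z$. The traces of $\mathcal G_t$ and $\mathcal F_t$ on $E_t$ coincide, whence $\mathbb P(E_{t+1}|\mathcal G_t)=\alpha_{t+1}1_{E_t}$. So $(1_{E_t}/A_t)_t$ is feasible for $\rho_{\rm nest}(Z')$. Every information monotone $\pi$ thus satisfies

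$$\pi(Z)\ge\pi(Z'),\qquad\rho_{\rm nest}(Z')\ge-\mathbb E[\lambda_Tz_T].\tag{5.1}$$

This proves the first assertion.

Let $z_T=-1$ with probability $A_T$ and $z_T=1$ otherwise, with $z_t=0$ and no information before stage $T$. Then $\bar\rho(Z)=1$ and $\rho_{\rm nest}(Z)=2A_{T-1}-1$. By (5.1), an information monotone $\pi$ has error at least $1-A_{T-1}$.

Conversely, let $\|z\|\le1$ and let $\lambda$ be feasible for $\bar\rho$. The variable $A_{T-1}\lambda_T$ is at most $1/\alpha_T$, and its conditional mean given $\mathcal F_{T-1}$ is at most one. It can be increased, within the bound $1/\alpha_T$, to a variable with conditional mean one, which is feasible for $\rho_{\rm nest}$. Since $1-z_T\ge0$, we obtain $\rho_{\rm nest}+1\ge A_{T-1}(\bar\rho+1)$. Hence $0\le\bar\rho-\rho_{\rm nest}\le2(1-A_{T-1})$, and $\bar\rho-(1-A_{T-1})$ attains the minimum. □

The proof of Theorem 2.5 gives no estimate for the number or the size of the trees. No estimate in terms of $T$, $M$, and $\varepsilon$ alone is possible.

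PROPOSITION 5.3. *For every $N$ there is a coherent, information monotone, and mixture concave risk measure from which every functional* (2.1) *of size at most $N$ differs by at least $1/8$ on some position with three scenarios and $\|z\|\le1$.*

*Proof.* Fix $J$. For $i=0,\dots,J$ put $\alpha_i=8^{i-2J-1}$, $\beta_i=8^{-i}$, and

$$\varrho_i(Z)=\tfrac12CVaR_{\alpha_i}(z_T)+\tfrac12CVaR_{\beta_i}(z_T),$$

where $CVaR_1=-\mathbb E$. Consider the tree with $z_t=0$ for $t<T$ and three scenarios $z_T=1,0,-1$, revealed at stage $T$. If $a=\mathbb P(z_T=-1)$ and $b=\mathbb P(z_T\le0)$, then

$$\varrho_i=-1+g_i(a)+g_i(b),\qquad g_i(s)=\tfrac12\min\{1,s/\alpha_i\}+\tfrac12\min\{1,s/\beta_i\}.$$

For $j=1,\dots,J$ let $Z_j$ be this tree with $(a,b)=(\alpha_j,\beta_j)$. Then $\varrho_j(Z_j)\ge1/2$. For arbitrary $a\le b$ we have both $\varrho_i\le b/\beta_i$ and $\varrho_i\le a/\alpha_i$. Using the first bound for $i<j$ and the second for $i>j$, we get

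$$\varrho_i\le\frac a{8\alpha_j}+\frac b{8\beta_j}\qquad(i\ne j).$$

The right-hand side is linear in the scenario probabilities, so it defines prices on the leaves of $Z_j$. Its value at $Z_j$ is $1/4$.

For $S\subseteq\{1,\dots,J\}$ let $\rho_S$ be the value of (4.1), without the normalization, for the trees $Z_j$, $j\in S$, and these prices. The argument following (4.5) gives $\rho_S\ge\varrho_i$ for every $i\notin S$, including $i=0$. So $\rho_S$ is a coherent polyhedral risk measure, and $\rho_S(Z_j)\ge1/2$ for $j\notin S$. For $j\in S$, the flow formed by the indicators of the nodes of $Z_j$ gives $\rho_S(Z_j)\le1/4$.

Suppose that each $\rho_S$ had an approximation of size at most $N$ with error less than $1/8$ on all $Z_j$. Pad the data with zeros to a common format. The $J$ statements "(2.1) has a feasible point of cost at most $3/8$ on $Z_j$" then take all $2^J$ patterns of truth values as the data vary.

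Each statement asserts the solvability of a system of linear inequalities. Its dimensions are bounded in terms of $N$ and $T$, and its entries are affine in the data. By Cramer's rule for basic solutions, solvability is determined by the signs of the minors of the augmented matrix. We now count as in [8], using Warren's bound: $s\ge k$ real polynomials of degree at most $d$ in $k$ variables take at most $(8eds/k)^k$ sign patterns. It gives $2^J\le(CJ)^C$ with $C$ depending only on $N$ and $T$. This is false for large $J$. □

## 6. Risk measures in stochastic programs.

We return to (1.1). The set $\mathcal X$ may involve integrality or any other constraints.

COROLLARY 6.1. *Let $\rho$ be a version independent convex risk measure, and let $\pi$ be an $(M,\varepsilon)$-approximation from Theorem* 2.5. *Consider any problem* (1.1) *with $\mathcal X\ne\emptyset$ and $\|z(x)\|\le M$ on $\mathcal X$. Replacing $\rho$ by $\pi$ raises the optimal value by at most $\varepsilon$, and every solution of the new problem is $\varepsilon$-optimal for* (1.1). *On a scenario tree with $n$ nodes, the new problem has a linear objective and at most $Cn$ additional continuous variables and linear constraints, where $C$ depends only on $\rho$, $T$, $M$, and $\varepsilon$.*

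*Proof.* The first two assertions follow from $\rho\le\pi\le\rho+\varepsilon$ on the attainable processes. As in [6, Proposition 4.1], the minimizations over $x$ and over the variables of (2.1) can be carried out jointly. Each node of the tree contributes a fixed number of variables and constraints. In case (b), one uses a separate copy of (2.1) for each term of the maximum and minimizes a common upper bound for their objectives. □

In case (c) the new problem is expectation-based, and the Lagrangian decomposition schemes of [6, section 4.2] carry over. In (4.1) the value $z_t$ enters only one inequality, so geographical decomposition needs just one additional coupling constraint per stage.

In case (b) there are also finitely many expectation constraints, whose number does not depend on the tree. In case (a) there are conditional expectation constraints. Both kinds can be dualized together with nonanticipativity. Since $\mathbb E\langle\mu,\mathbb E[y|\mathcal F_t]\rangle=\mathbb E\langle\mathbb E[\mu|\mathcal F_t],y\rangle$, the Lagrangian remains separable with respect to scenarios whenever the other constraints on $x$ are. With integer decisions these relaxations provide lower bounds, as they do for risk neutral models.

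## 7. Conclusions.

For a fixed horizon and uniformly bounded value processes, we have identified the reach of the polyhedral approach among version independent convex risk measures. All of them are uniform limits of linear stochastic programs with model-independent coefficients. Information monotonicity is exactly the condition under which finite maxima of polyhedral risk measures suffice. Adding mixture concavity gives exactly the limits of single polyhedral risk measures, and hence of purely expectation-based reformulations.

These are existence results, and the required size cannot be bounded over all risk measures. For a particular risk measure, the construction reduces the search for a small formulation to the choice of a few benchmark trees.
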